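# Total mass of a Ferguson–Dirichlet process whose random mean has a given log-concave distribution

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** primary 62E10, 60G57; secondary 52A23, 60E10

**Keywords:** c-characteristic function; Ferguson–Dirichlet process; Log-concave distribution; Markov–Krein correspondence; Random mean

**Abstract.** For a log-concave distribution $\mu$ on $\mathbb R^n$, let $\Lambda(\mu)$ be the largest likelihood ratio, with respect to $\mu$, of a point chosen uniformly on the segment joining two independent samples from $\mu$. We prove that $\mu$ is the distribution of the random mean of a Ferguson–Dirichlet process with total mass $c$ if $c\le a/\Lambda(\mu)$, and that it is not if $A/\Lambda(\mu)<c\le\eta n$. The constants $a,A,\eta>0$ depend on neither $\mu$ nor $n$. The threshold $1/\Lambda(\mu)$ is exponentially small in $n$, and the order of the bound $\eta n$ cannot be improved in general. For ellipsoidally symmetric log-concave distributions this bound can be replaced by a constant multiple of $n^2$. For uniform distributions on convex bodies it can be removed, the only exception being a simplex with $c=n+1$.

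## 1. Introduction

A statistician who uses the process of Ferguson [7] as a prior also assigns a prior to the mean vector of the population. If $U$ is a Ferguson–Dirichlet process with parameter measure $\alpha$ on $\mathbb R^n$, this prior is the distribution of the random mean

$$X=\int_{\mathbb R^n}y\,dU(y).\tag{1}$$

The distribution of $X$ is determined by the identity of Cifarelli and Regazzini [3], whose multivariate form is given in [11,12]. In applications, however, prior information often concerns the mean itself rather than $\alpha$ (see [13]). One then needs to know whether a given distribution of $X$ is compatible with a given total mass $c=\alpha(\mathbb R^n)$.

For $n=1$, this inverse problem is treated by Gaffi et al. [9]; see also [16] and references therein. Mergny [17] has recently shown that the attainable distributions are closed under convolution. For $n\ge2$, the published results that we know concern special families. Jiang [10] obtained the uniform distribution on a disk from a parameter measure on the circle. Dickey et al. [4] computed the density of $X$ for uniform parameter measures on an $n$-dimensional ball and on its surface, with high-dimensional directional data in view. Cauchy distributions are attainable for every $c$ (see [15]), and Dolera and Favaro [5] solve the inverse problem for the pair formed by the mean and the variance.

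In this paper, we treat all log-concave distributions in all dimensions. Let $\mathcal A(\mu)$ be the set of those $c>0$ for which some parameter measure of total mass $c$ gives $X$ the distribution $\mu$. We attach to $\mu$ a number $\Lambda(\mu)$, defined without reference to the process, and prove that

$$\Big(0,\frac a{\Lambda(\mu)}\Big]\ \subset\ \mathcal A(\mu)\ \subset\ \Big(0,\frac A{\Lambda(\mu)}\Big]\cup(\eta n,\infty)\tag{2}$$

with universal positive constants $a,A,\eta$. Thus, among masses up to $\eta n$, the threshold of each individual distribution is determined up to a constant factor. Since $\Lambda(\mu)$ grows exponentially with $n$, a process with a fixed total mass never has a log-concave random mean in high dimension, whatever its parameter measure.

The paper is arranged as follows. In Section 2, we define $\Lambda(\mu)$, bound it, and evaluate it in examples. In Section 3, we give the two halves of (2). We then enlarge the excluded range of masses for ellipsoidally symmetric distributions and for convex bodies, and show by an example that heavy-tailed distributions can behave quite differently. Conclusions are in Section 4, and the existence proof is in the appendices.

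Throughout, $C$ denotes a positive universal constant whose value may change from line to line. We write $u\asymp v$ when $u/v$ lies between two positive universal constants.

## 2. The chord ratio of a log-concave distribution

We begin with two definitions.

**Definition 2.1.** A distribution $\mu$ on $\mathbb R^n$ is *log-concave* if it has a density $f$ equal to $e^{-V}$ on an open convex set $\Omega$, where $V$ is finite and convex, and equal to $0$ elsewhere. It is *normalized* if $\sup f=1$. It is *isotropic* if it has mean $0$ and identity covariance matrix.

For finite signed measures $\nu,\zeta$ and $0<s<1$, let $\nu\oplus_s\zeta$ be the image of $\nu\otimes\zeta$ under $(y,z)\mapsto(1-s)y+sz$. Let $f_s$ denote the density of $\mu\oplus_s\mu$.

**Definition 2.2.** Put $\bar\mu=\int_0^1\mu\oplus_s\mu\,ds$. The *chord ratio* $\Lambda(\mu)$ is the smallest $\Lambda$ such that $\bar\mu\le\Lambda\mu$, that is,

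$$\Lambda(\mu)=\operatorname*{ess\,sup}_{x\in\Omega}\frac1{f(x)}\int_0^1f_s(x)\,ds.$$

Both $\Lambda(\mu)$ and $\mathcal A(\mu)$ are unchanged by invertible affine maps. We may therefore take $\mu$ to be normalized or isotropic, as convenient. Write

$$H(s)=-s\ln s-(1-s)\ln(1-s),\qquad M_s=e^{nH(s)}\le2^n,$$

$$g_r(x,z)=\frac{f(x+r(x-z))}{f(x)},\qquad x,z\in\Omega,\ r\ge0.$$

With $r=s/(1-s)$, the measure $\mu\oplus_s\delta_z$ has density $(1+r)^ng_r(\cdot,z)$ with respect to $\mu$. The next lemma collects elementary consequences of log-concavity.

**Lemma 2.1.** *Let $\mu$ be log-concave. Then*

(i) *$f_s\le M_sf$.*

*If $\mu$ is also normalized, then*

(ii) *$\int f^\varepsilon\,dx\le\varepsilon^{-n}$ for $0<\varepsilon\le1$, $\int e^{V/(2n)}d\mu\le2$, and $\int V\,d\mu\le2n$;*

(iii) *$g_r(x,z)\le(f(x)/f(z))^r\le e^{rV(z)}$.*

**Proof.** Given $x$, define $y=y(z)$ by $x=(1-s)y+sz$. Then

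$$f(y)^{1-s}f(z)^s\le f(x).\tag{3}$$

This gives (iii). By (3) and Hölder's inequality,

$$f_s(x)\le\frac{f(x)}{(1-s)^n}\int f(y)^sf(z)^{1-s}dz\le\frac{f(x)}{(1-s)^n}\Big(\frac{1-s}s\Big)^{ns},$$

which is (i). For the first assertion of (ii), integrate $f(x_0)^{1-\varepsilon}f(x)^\varepsilon\le f((1-\varepsilon)x_0+\varepsilon x)$ in $x$ and let $f(x_0)\to1$. Taking $\varepsilon=1/2$ gives $\int e^{V/2}d\mu\le2^n$, and Jensen's inequality gives the rest. □

We shall use one deep result, the solution of Bourgain's slicing problem by Klartag and Lehec [14, Eqs. (5) and (6)]. Together with the inequality $\sup f\le e^nf(0)$ for centered log-concave densities [8], it gives a universal constant $L$ such that

$$\sup f\le L^n\quad\text{for every isotropic log-concave density }f\text{ on }\mathbb R^n.\tag{4}$$

The following proof adapts the repeated averaging by which Campos et al. [2] relate the slicing problem to the symmetry of convex bodies.

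**Theorem 2.1.** *There is a universal $\eta_0>0$ such that $e^{\eta_0n}\le\Lambda(\mu)\le2^n$ for every log-concave $\mu$ on $\mathbb R^n$.*

**Proof.** The upper bound follows from Lemma 2.1(i). For the lower bound, let $\mu$ be isotropic, and put $\nu_0=\mu$ and $\nu_{j+1}=\bar\nu_j$. By induction, $\nu_j\le\Lambda(\mu)^{2^j-1}\mu$, and $\nu_j$ has covariance matrix $(2/3)^j\mathbb I_n$.

The normal distribution maximizes entropy for a given covariance matrix. Hence the essential supremum of the density of $\nu_j$ is at least $(2\pi e(2/3)^j)^{-n/2}$. Fix $j$ with $(3/2)^j\ge2\pi e^3L^2$. Then (4) gives $\Lambda(\mu)^{2^j-1}\ge e^n$. □

**Example 1.** (i) Let $\mu$ be uniform on a centrally symmetric convex body, with $n\ge2$. Then $f_s\le\max(s,1-s)^{-n}f$, with equality at the center. Hence $\Lambda(\mu)=(2^n-2)/(n-1)$.

(ii) For a normal distribution, every $f_s/f$ is largest at the mean, and

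$$\Lambda(\mu)=\int_0^1\big(s^2+(1-s)^2\big)^{-n/2}ds\asymp\frac{2^{n/2}}{\sqrt n}.$$

(iii) For the standard exponential distribution, with $s/(1-s)=e^{-v}$,

$$\frac{f_s(x)}{f(x)}=\frac{\exp(-xe^{-v})-\exp(-xe^{v})}{\tanh(v/2)}.$$

The maximum over $x$ is $4\cosh^2(v/2)e^{-v\coth v}$, whose logarithmic derivative is $(v-\sinh v)/\sinh^2v$. The overall maximum is therefore $4/e$, attained at $v=0$, $x=1$. For $n$ independent exponential coordinates, Laplace's method gives $\Lambda(\mu)\asymp(4/e)^n/\sqrt n$. □

## 3. Random means with a prescribed log-concave distribution

Let $\alpha$ be a measure on $\mathbb R^n$ with total mass $c\in(0,\infty)$ and $\int\ln(1+|y|)\,d\alpha(y)<\infty$. The last condition is necessary and sufficient for (1) to exist [6]. Let $Y\sim\alpha/c$, $B\sim\mathrm{Beta}(1,c)$ and the random mean $X$ be independent. The following facts are known; see [6,7,11,15,16].

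**Lemma 3.1.** (i) *The c-characteristic function of $X$ determines its distribution, and is*

$$E(1-it\cdot X)^{-c}=\exp\Big[-\int\ln(1-it\cdot y)\,d\alpha(y)\Big].$$

(ii) *The distribution of $X$ is the unique solution of*

$$X\overset d=(1-B)X+BY.\tag{5}$$

*If $\alpha$ has bounded support, $\ell$ is affine and $\varphi$ is bounded and measurable, then $E[\ell(X)\varphi(X)]=E[\ell(Y)\varphi((1-B)X+BY)]$.*

(iii) *$X$ has finite second moments if and only if $Y$ does. In that case $EY=EX$ and $\operatorname{Cov}(Y)=(1+c)\operatorname{Cov}(X)$.*

(iv) *For every $k$, $X\overset d=\sum_{i=1}^kD_iX_i$. Here the $X_i$ are independent random means with parameter measure $\alpha/k$, and $(D_1,\dots,D_k)$ is an independent Dirichlet vector with all parameters equal to $c/k$.*

We first give the sufficient condition.

**Theorem 3.1.** *There is a universal $a>0$ such that, for every $n$ and every log-concave $\mu$ on $\mathbb R^n$, each $c\in(0,a/\Lambda(\mu)]$ belongs to $\mathcal A(\mu)$.*

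Theorem 3.1 is proved in Appendix B. The converse is obtained in two stages. The first shows that a mass below $\eta n$ must be exponentially small.

**Lemma 3.2.** *There are universal constants $\eta,\lambda>0$ and $n_0$ with the following property. If $n\ge n_0$, $\mu$ is log-concave on $\mathbb R^n$, $c\in\mathcal A(\mu)$ and $c\le\eta n$, then $c\le e^{-\lambda n}$.*

**Proof.** Let $\mu$ be isotropic. A ball of radius $\sqrt n$ has volume at most $(2\pi e)^{n/2}$. By (4), there is thus a universal $J\ge1$ with $P(|X|^2\le4n/J)\le e^{-2n}$.

Apply Lemma 3.1(iv) with $k=\lceil J(1+c)\rceil$. By Lemma 3.1(iii), the $X_i$ are centered and $E|X_i|^2\le(1+c)n$. Write $D_i=\gamma_i/\sum_j\gamma_j$, with independent gamma variables $\gamma_i$ of shape $c/k\le1$. Since $\Gamma(c/k)\le k/c$, each $\gamma_i$ lies in $[1,2]$ with probability at least $c/(15k)$.

When all of them do, $\sum D_i^2\le2/k$, and the conditional expectation of $|X|^2$ is at most $2n/J$. Markov's inequality gives $\frac12(c/(15k))^k\le e^{-2n}$, and hence

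$$k\ln(15k/c)\ge n.$$

Now $k\le3J\max(1,c)$. If $c\ge1$, we obtain $n\le3J\ln(45J)\,c$, which is excluded by taking $\eta<1/(3J\ln(45J))$. If $c<1$, we obtain $c\le45Je^{-n/(3J)}$. □

The second stage identifies the threshold of the individual distribution.

**Theorem 3.2.** *There is a universal $A$ such that, for every $n$ and every log-concave $\mu$ on $\mathbb R^n$, each $c\in\mathcal A(\mu)$ with $c\le\eta n$ satisfies $c\le A/\Lambda(\mu)$.*

**Proof.** Since $c\Lambda(\mu)\le\eta n2^n$, we may assume that $n$ exceeds any fixed universal number. So $c\le e^{-\lambda n}$ by Lemma 3.2. Let $\mu$ be normalized, and let $\nu_r$ be the distribution of $(X+rX')/(1+r)$, where $X'$ is an independent copy of $X$. The symmetry $s\leftrightarrow1-s$ and the substitution $r=s/(1-s)$ give

$$\bar\mu\le2\int_0^1\nu_r\,dr.$$

*Small values of $r$.* Fix a universal $\rho\in(0,1/2)$ with $H(\rho)\le\lambda/2$. By Lemma 2.1(i), $\nu_r\le c^{-1/2}\mu$ for $r\le\rho$, and $\nu_r\le C\mu$ for $r\le n^{-2}$. As $\sqrt c\,\ln n\le C$, it follows that

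$$\int_0^\rho\nu_r\,dr\le\frac\mu c,\qquad\int_0^\rho\nu_r\,cr^{c-1}dr\le C\mu.\tag{6}$$

It remains to show that the density $h$ of $\int_\rho^1\nu_r\,dr$ is at most $Cf/c$ almost everywhere.

*The tails.* Put $\theta=(1+\rho/2)/(1+\rho)$. Use $f\le f^\theta$ and Lemma 2.1(ii), (iii). For $\rho\le r\le1$, the density of $\nu_r$ at $x$ is at most

$$2^n\int f(z)f(x+r(x-z))^\theta dz\le2^nf(x)^{\theta(1+r)}\int f^{1-\theta r}dz\le\Big(\frac2{1-\theta}\Big)^nf(x)^{1+\rho/2}.$$

Hence there is a universal $L_1$ such that $h(x)\le f(x)$ whenever $f(x)\le e^{-L_1n}$.

*The remaining points.* Let $\beta=\alpha/c$, and define the positive operator $Q\nu=\int_0^1\nu\oplus_w\beta\,dw$. Because $c\le1$, the density of $B$ is at least $c$. Thus (5) gives

$$Q\mu\le\mu/c.\tag{7}$$

Applying (5) to $X'$, we also have

$$\nu_r=\int_0^r\big(\nu_{r'}\oplus_{(r-r')/(1+r)}\beta\big)\,c\,(r')^{c-1}r^{-c}\,dr'.$$

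Start from $r_0\in(\rho,1)$ and iterate this formula, producing $r_0>r_1>\cdots$. Stop at the first $j$ with $r_j\le\rho$, or after $k$ steps, where $k$ is chosen below. This gives

$$\int_\rho^1\nu_{r_0}\,dr_0=T_1+\dots+T_k+T_*,$$

where $T_j$ corresponds to $r_j\le\rho<r_{j-1}$, and $T_*$ to $r_k>\rho$.

In $T_j$, the weight of $(r_0,\dots,r_j)$ is

$$r_0^{-c}\Big(\prod_{i=1}^{j-1}\frac c{r_i}\Big)cr_j^{c-1}\le\rho^{-j}c^{j-1}\cdot cr_j^{c-1}.$$

For fixed $r_j$, replace $r_0,\dots,r_{j-1}$ by $w_i=(r_{i-1}-r_i)/(1+r_{i-1})$, $1\le i\le j$. This change of variables is injective and triangular, with $\partial w_i/\partial r_{i-1}\ge1/4$. By (6) and (7),

$$T_j\le(4/\rho)^jc^{j-1}Q^j\Big(\int_0^\rho\nu_r\,cr^{c-1}dr\Big)\le C(4/\rho)^j\,\frac\mu c.$$

The total mass of $T_*$ is at most $(1-\rho^c)^k\le(c\ln(1/\rho))^k$. The first copy $X$ was never expanded, so $T_*$ is a mixture of translates of the distributions of $X/(1+r_0)$. Its density is therefore at most $2^n(c\ln(1/\rho))^k$.

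For large $n$ we have $c\ln(1/\rho)\le e^{-\lambda n/2}$. The universal choice $k=\lceil2(L_1+1)/\lambda\rceil$ then makes the density of $T_*$ at most $e^{-L_1n}$. Consequently $h\le Cf/c$ almost everywhere on $\{f>e^{-L_1n}\}$. □

Theorems 3.1 and 3.2 together prove (2). Unit masses at the vertices of a simplex give the uniform distribution on that simplex, with $c=n+1$. The order of the bound $\eta n$ is therefore optimal. Under ellipsoidal symmetry (that is, for invertible affine images of spherically symmetric distributions), the bound can be enlarged.

**Theorem 3.3.** *There is a universal $\eta_1>0$ such that, if $\mu$ is log-concave and ellipsoidally symmetric on $\mathbb R^n$, each $c\in\mathcal A(\mu)$ with $c\le\eta_1n^2$ satisfies $c\le A/\Lambda(\mu)$.*

**Proof.** Taking $\eta_1\le\eta$, we may assume by Theorem 3.2 that $n\ge2$ and $c>\eta n$. Let $\mu$ be isotropic, so that $f(x)=\phi(|x|)$ with $\phi$ log-concave. By Borell [1], the function $p\mapsto\Gamma(p)^{-1}\int_0^\infty r^{p-1}\phi(r)\,dr$ is log-concave for $p>0$. Comparing $p=n$, $n+1$ and $2n$ gives

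$$E|X|^n\le\frac{\Gamma(2n)}{\Gamma(n)}\Big(\frac{E|X|}n\Big)^n\le(2\sqrt n)^n.$$

On the other hand, $EX=0$. So (5), Jensen's inequality and Lemma 3.1(iii) give

$$E|X|^n\ge EB^n\,E|Y|^n\ge\frac{n!}{(c+n)^n}\big((1+c)n\big)^{n/2}.$$

Thus $n\sqrt c\le2e(c+n)\le2e(1+1/\eta)c$. This contradicts $c\le\eta_1n^2$ when $\eta_1$ is small enough. □

In particular, the densities obtained in [4] for the $n$-dimensional ball and its surface are not log-concave when $Ae^{-\eta_0n}<c\le\eta_1n^2$.

For uniform distributions no restriction on $c$ is needed.

**Theorem 3.4.** *There is a universal $A_1$ with the following property. If $\mu$ is uniform on a convex body $K\subset\mathbb R^n$ and $c\in\mathcal A(\mu)$, then either $c\le A_1/\Lambda(\mu)$, or $K$ is a simplex and $c=n+1$.*

**Proof.** If $c<2$, then either Theorem 3.2 applies, or $n<2/\eta$ and $c\Lambda(\mu)\le2^{1+2/\eta}$. Suppose that $c\ge2$. Since $B$ takes values arbitrarily close to $1$, (5) shows that $\alpha$ is carried by $K$.

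Let $x_0$ be a boundary point at which $K$ has a unique supporting hyperplane $\Pi=\{\ell=0\}$, where $\ell$ is affine and nonnegative on $K$. Call such a hyperplane regular. Put

$$k_y(x)=\int_0^1(1-s)^{c-1-n}\,\mathbf 1\Big\{\frac{x-sy}{1-s}\in\operatorname{int}K\Big\}\,ds.$$

By Lemma 3.1(ii), $\int k_y(x)\ell(y)\,d\alpha(y)=\ell(x)$ for almost every $x\in K$. The left side is lower semicontinuous, so it is at most $\ell(x)$ at every interior point.

Let $x$ tend to $x_0$ along a segment from an interior point. The tangent cone of $K$ at $x_0$ is a half-space. Substituting $s=\ell(x)\sigma$ therefore shows that $\liminf k_y(x)/\ell(x)\ge1/\ell(y)$ for $y\in K\setminus\Pi$. By Fatou's lemma,

$$\alpha(K\setminus\Pi)\le1.$$

Next, let $\Pi\ne\Pi'$ be regular, and put $b=\alpha(K\setminus(\Pi\cap\Pi'))$. If $b<2$, then $\Pi\cap\Pi'$ is a nonempty flat of codimension two. The distance from $X$ to this flat is at most a constant times a $\mathrm{Beta}(b,c-b)$ variable. It is thus below $\varepsilon$ with probability at least of order $\varepsilon^b$. For the uniform distribution that probability is $O(\varepsilon^2)$, a contradiction. Hence $b\ge2$.

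It follows that the sets $K\setminus\Pi$ have $\alpha$-measure one and are pairwise disjoint up to null sets. So there are only finitely many regular hyperplanes $\Pi_j=\{\ell_j=0\}$, $1\le j\le N$. A convex body is the intersection of its regular supporting half-spaces [18, Section 2.2], and so $K$ is a polytope with $N$ facets.

For each $j$, some point lies off $\Pi_j$ and on all the other $\Pi_i$. The $\ell_j$ are therefore linearly independent, and $N=n+1$. The sets $K\setminus\Pi_j$ cover the simplex $K$, whence $c=n+1$. □

**Example 2** (continuing Example 1)**.** Up to universal factors, the thresholds are as follows.

| Distribution of $X$ | Threshold for $c$ | Masses covered by the converse |
|---|---|---|
| Uniform on a centrally symmetric convex body, $n\ge2$ | $n\,2^{-n}$ | all $c$ |
| Normal | $\sqrt n\,2^{-n/2}$ | $c\le\eta_1n^2$ |
| Independent exponential coordinates | $\sqrt n\,(e/4)^n$ | $c\le\eta n$ |

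**Example 3.** Lemma 3.2 fails without log-concavity, even for a spherically symmetric distribution with finite variance. Let $\mu$ be the Student distribution with density proportional to $(1+|x|^2)^{-(n+3)/2}$. Its characteristic function is $(1+|t|)e^{-|t|}$. Replacing $t$ by $\gamma t$ and averaging over a gamma variable $\gamma$ of shape $c$, we find the c-characteristic function

$$(1+(1+c)|t|)(1+|t|)^{-1-c}.$$

Let $P_b$ be the spherical Cauchy distribution with scale $b$, so that $\int\ln(1-it\cdot y)\,dP_b(y)=\ln(1+b|t|)$. The measure $\alpha=(1+c)P_1-P_{1+c}$ has total mass $c$. Its density is proportional to

$$(1+|y|^2)^{-(n+1)/2}-\big((1+c)^2+|y|^2\big)^{-(n+1)/2}>0.$$

By Lemma 3.1(i), $\mathcal A(\mu)=(0,\infty)$ in every dimension. □

## 4. Conclusions

For masses up to a constant multiple of the dimension, the chord ratio determines, within a universal factor, when a log-concave distribution is the distribution of a random mean. In high dimension, a log-concave prior for the mean vector therefore forces the total mass to be either exponentially small or at least of the order of $n$. The Student prior of Example 3 imposes no such restriction.

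We have not evaluated the universal constants, some of which depend on the constant in (4). We have also not decided what happens between $a/\Lambda(\mu)$ and $A/\Lambda(\mu)$, nor classified the masses above $\eta n$ for a general log-concave distribution.

## Appendix A. Weighted estimates

In both appendices, $\mu$ is normalized, and $\Omega$ is bounded until Step 4 of Appendix B. Write $\Lambda=\Lambda(\mu)$ and $q=4n+2$. Fix a universal $s_0\in(0,1/16]$ with $H(s_0)\le\eta_0/2$. By Theorem 2.1,

$$n^2\le C\sqrt\Lambda,\qquad M_s\le\sqrt\Lambda\quad\text{if }\min(s,1-s)\le s_0.\tag{A.1}$$

For a signed measure $\nu=W\mu$, put $\|\nu\|_\infty=\operatorname{ess\,sup}|W|$ and

$$\|\nu\|_p=\sup_{0<\varepsilon\le1}\Big(\varepsilon^{n+1}\int_\Omega|W|^pf^\varepsilon\,dx\Big)^{1/p},\qquad1\le p<\infty.$$

By Lemma 2.1(ii), these norms increase with $p$, and $\|\mu\|_p=1$. Also $\|W\|_{L^p(\mu)}\le\|\nu\|_p$ and $\|\nu\|_q\le\|\nu\|_1^{1/q}\|\nu\|_\infty^{1-1/q}$. Integrals of measures below are understood as integrals of their densities, and are estimated by Minkowski's inequality.

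**Lemma A.1.** *If $\|\nu\|_q$ and $\|\zeta\|_q$ are finite, then*

$$\|\nu\oplus_s\zeta\|_q\le M_s\|\nu\|_q\|\zeta\|_q,\qquad\Big\|\int_0^1|\nu|\oplus_s|\zeta|\,ds\Big\|_q\le\Lambda\|\nu\|_q\|\zeta\|_q,\tag{A.2}$$

$$\|\mu\oplus_s|\zeta|\,\|_\infty\le\frac{M_s\|\zeta\|_q}{\sqrt{1-s}},\qquad\Big\|\int_0^1\mu\oplus_s|\zeta|\,ds\Big\|_\infty\le C\Lambda\|\zeta\|_q.\tag{A.3}$$

*If $\zeta(\Omega)=1$ and $\|\zeta\|_q\le2$, then*

$$\|\mu-\mu\oplus_s\zeta\|_q\le CM_s\,s^{1/q}.\tag{A.4}$$

**Proof.** The function $f^{\varepsilon-1}$ is convex on $\Omega$. Integrating its convexity inequality against $|\nu|\otimes|\zeta|$ gives

$$\|\nu\oplus_s\zeta\|_1\le\|\nu\|_1\|\zeta\|_1.\tag{A.5}$$

For $\nu=W\mu$, write $\nu^{[q]}=|W|^q\mu$, so that $\|\nu^{[q]}\|_1=\|\nu\|_q^q$. Hölder's inequality in the convolution integral gives

$$\frac{d(|\nu|\oplus_s|\zeta|)}{d\mu}\le\Big(\frac{f_s}f\Big)^{1-1/q}\Big(\frac{d(\nu^{[q]}\oplus_s\zeta^{[q]})}{d\mu}\Big)^{1/q}.\tag{A.6}$$

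With Lemma 2.1(i) and (A.5), this proves the first part of (A.2). Applying Hölder's inequality also in $s$ proves the second.

By (3) and $f\le1$, we have $f(y)f(z)\le f(x)f(z)^{1-s}$. Taking $\varepsilon=1-s$ in the definition of the norm, we get

$$\|\mu\oplus_s\zeta^{[q]}\|_\infty\le(1-s)^{-2n-1}\|\zeta\|_q^q.$$

Inserting this in (A.6) proves the first part of (A.3). For the second part, Hölder's inequality in $s$ bounds the integral over $(0,1-s_0)$ by $\Lambda s_0^{-1/2}\|\zeta\|_q$. The first part and (A.1) bound the rest.

For $s>1/2$, (A.4) follows from (A.2). Let $s\le1/2$, $r=s/(1-s)$ and $z\in\Omega$. Put $\psi=(1+r)^ng_r(\cdot,z)$ and $\tilde g=e^{-rV(z)}g_r(\cdot,z)$. Then $\tilde g\le\min(1,\psi)$ by Lemma 2.1(iii). Hence $(1-\psi)_+\le1-\tilde g\le(1-\tilde g^\varepsilon)/\varepsilon$, and

$$\int(1-\psi)_+f^\varepsilon dx\le\frac{1-e^{-r\varepsilon V(z)}(1+r)^{-n}}\varepsilon\int f^\varepsilon dx\le r(n+V(z))\,\varepsilon^{-n-1}.$$

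Since $\psi\mu=\mu\oplus_s\delta_z$, the convexity of $f^{\varepsilon-1}$ gives $\int(\psi-1)f^\varepsilon dx\le sf(z)^{\varepsilon-1}$. Therefore

$$\varepsilon^{n+1}\int|1-\psi|f^\varepsilon dx\le2r(n+V(z))+s\,\varepsilon^{n+1}f(z)^{\varepsilon-1}.$$

Integrate against $|\zeta|$. By Lemma 2.1(ii), $\|n+V\|_{L^2(\mu)}\le Cn$, so we obtain $\|\mu-\mu\oplus_s\zeta\|_1\le Cns$. Interpolation with (A.3) gives (A.4), since $n^{1/q}\le C$. □

## Appendix B. Proof of Theorem 3.1

Suppose that $c\Lambda\le2a$, where $a$ is a sufficiently small universal constant. By (A.1), $cn^2\le Ca$. In particular, we may assume that $c\le1/(8q)$.

The plan is to represent the reciprocal of the c-characteristic function of $\mu$ by an auxiliary signed measure $\zeta$. This yields a signed candidate $c\beta$ for the parameter measure, which we then show to be positive. Formally, $\zeta$ is a base measure in Tsilevich's identity for the Pitman–Yor process with both parameters equal to $c$ (see [5,12]), but that theory is not needed.

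Let $\mathcal C$ be the set of signed measures $\zeta=W\mu$ with $\zeta(\Omega)=1$ and $\|\zeta\|_q\le2$. For $\zeta\in\mathcal C$, write $S_s\nu=\nu\oplus_s\zeta$. Put $\kappa=\sin(\pi c)/\pi\in[c/2,c]$ and $w(s)=s^{-1-c}(1-s)^c$, and define

$$\beta=\mu+\kappa\int_0^1(\mu-S_s\mu)\,w(s)\,ds,\qquad\mathcal N\zeta=\beta+c\int_0^1(\beta-S_t\beta)\,t^{-1-c}dt.\tag{B.1}$$

**Step 1. $\mathcal N$ has a fixed point in $\mathcal C$.** Use (A.4) on $(0,s_0)$ and the second part of (A.2) on $(s_0,1)$. With (A.1), they give

$$\|\beta-\mu\|_q\le Cc\,(q\sqrt\Lambda+\Lambda)\le Cc\Lambda.$$

So $\|\beta\|_q\le2$ when $a$ is small. We claim that

$$\|\beta-S_t\beta\|_q\le\min\{C\sqrt\Lambda,\ C^nt^{1/(4q)}\},\qquad0<t\le s_0.\tag{B.2}$$

The first bound follows from (A.2). For the second, we use only $\|S_s\nu\|_q\le C^n\|\nu\|_q$ and $\|\mu-S_s\mu\|_q\le C^ns^{1/q}$. Let $I=[\sqrt t,1-\sqrt t]$ and $m=\kappa\int_Iw\le t^{-c/2}$. Then

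$$\beta=\kappa\int_{(0,1)\setminus I}(\mu-S_s\mu)\,w\,ds+(1+m)\mu-\kappa\int_IS_s\mu\;w\,ds.$$

The first term has norm at most $C^nt^{1/(4q)}$. Also $(1+m)\|\mu-S_t\mu\|_q\le C^nt^{1/(4q)}$.

For the third term, put $s'=(1-t)s$ and $t'=t/(1-s')$, so that $t'\le\sqrt t$ on $I$. Interchanging the two copies of $\zeta$ gives $S_tS_s\mu=S_{s'}S_{t'}\mu$. This differs from $S_{s'}\mu$ by at most $C^nt^{1/(2q)}$ in norm, so the integrated error is at most $C^nt^{1/(4q)}$. Finally, with $\omega(s)=sw(s)\mathbf 1_I(s)$,

$$\int_I(S_s\mu-S_{s'}\mu)\,w\,ds=\int_0^1S_s\mu\,\Big[\omega(s)-\omega\Big(\frac s{1-t}\Big)\Big]\frac{ds}s.$$

The total variation of $\omega$ is at most $2t^{-c/2}$. The last integral therefore has norm at most $C^nt^{-c/2}|\ln(1-t)|$. This proves (B.2).

Choose $t_1=e^{-C_1n^2}\le s_0$, with $C_1$ universal, so that the second bound in (B.2) is at most $1$ at $t_1$. For small $a$, $t_1^{-c}\le e$. Splitting the integral at $t_1$, we obtain

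$$\int_0^{s_0}\|\beta-S_t\beta\|_q\,t^{-1-c}dt\le Cq+Cn^2\sqrt\Lambda\le C\Lambda.$$

The range $(s_0,1)$ is again covered by (A.2). Hence

$$\|\mathcal N\zeta-\mu\|_q\le Cc\Lambda.\tag{B.3}$$

Both $\beta$ and $\mathcal N\zeta$ have total mass one. So $\mathcal N$ maps $\mathcal C$ into itself when $a$ is small.

Viewed as a set of densities, $\mathcal C$ is nonempty, convex, closed and bounded in $L^2(\mu)$, hence weakly compact. Polynomials are dense in $L^2(\mu)$, so the weak topology on $\mathcal C$ is that of convergence of moments. By (B.1), every moment of $\mathcal N\zeta$ is a polynomial in finitely many moments of $\zeta$. Thus $\mathcal N$ is weakly continuous, and the Schauder–Tychonoff theorem gives $\zeta\in\mathcal C$ with $\mathcal N\zeta=\zeta$. We fix this $\zeta$ and the corresponding $\beta$.

**Step 2. The transform of $\beta$.** For $u,v,\ell,\tau>0$, we have the beta integral

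$$\frac{\Gamma(\ell+\tau)}{\Gamma(\ell)\Gamma(\tau)}\int_0^1\frac{s^{\tau-1}(1-s)^{\ell-1}}{((1-s)u+sv)^{\ell+\tau}}\,ds=u^{-\ell}v^{-\tau}.$$

Subtract the case $v=u$ and continue analytically to $\tau=-c$. For $\ell\ge1$, this gives

$$u^{c-\ell}+\frac{c\,\Gamma(\ell-c)}{\Gamma(\ell)\Gamma(1-c)}\int_0^1\big[u^{c-\ell}-((1-s)u+sv)^{c-\ell}\big]\frac{(1-s)^{\ell-1}}{s^{1+c}}\,ds=u^{-\ell}v^c.\tag{B.4}$$

The coefficient of the integral is $\kappa$ for $\ell=1+c$, and $c$ for $\ell=1$.

Fix $\xi\in\mathbb R^n$. For large $p$, put

$$F(p)=\int(p+\xi\cdot x)^{-c}d\mu(x),\qquad G(p)=\int(p+\xi\cdot x)^c\,d\zeta(x).$$

Integrate (B.4) against $\mu\otimes\zeta$ with $\ell=1+c$, and against $\beta\otimes\zeta$ with $\ell=1$. Since $\mathcal N\zeta=\zeta$, we find

$$c\int\frac{d\beta(y)}{p+\xi\cdot y}=-GF',\qquad G'=cG\int\frac{d\beta(y)}{p+\xi\cdot y}=-G^2F'.$$

So $(1/G)'=F'$. Both $1/G$ and $F$ vanish at infinity, whence $G=1/F$. The first identity can now be integrated in $p$, the constant being fixed by $p^cF(p)\to1$. For all small $t\in\mathbb R^n$, this yields

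$$\int(1+t\cdot x)^{-c}d\mu(x)=\exp\Big[-c\int\ln(1+t\cdot y)\,d\beta(y)\Big].\tag{B.5}$$

**Step 3. $\beta$ is positive.** Substitute $r=s/(1-s)$ in (B.1), and use $\kappa\int_0^\infty r^{-c}(1+r)^{-1}dr=1$. For almost every $x\in\Omega$,

$$\frac{d\beta}{d\mu}(x)=\kappa\int_0^\infty\!\!\int\big[1-(1+r)^{n-1}g_r(x,z)\big]\,d\zeta(z)\,\frac{dr}{r^{1+c}}.$$

Fix such an $x$, and let $r_*=1/(8n)$. Define

$$u_r(z)=\begin{cases}(1-g_r(x,z))_+,&r\le r_*,\\1,&r>r_*,\end{cases}\qquad\Theta(z)=\kappa\int_0^\infty u_r(z)\,\frac{dr}{r^{1+c}}.$$

Since $g_r$ is log-concave in $r$ and $g_0=1$, the function $u_r$ is nondecreasing in $r$. The function $\Theta$ is bounded, because $f$ is Lipschitz near $x$ and $\Omega$ is bounded. Also $\Theta\ge\kappa/c\ge1/2$.

We compare the integrand with $u_r$. For $r\le r_*$, Lemma 2.1(iii) gives

$$\big|1-(1+r)^{n-1}g_r-u_r\big|\le e^{r(n+V(z))}-1\le\frac r{r_*}\,e^{(n+V(z))/(8n)}.$$

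By Lemma 2.1(ii) and the Cauchy–Schwarz inequality, this range contributes an error of at most $Cc$. For $r>r_*$, the error is at most

$$\kappa\Big\|\int_{1/(8n+1)}^1(\mu\oplus_s|\zeta|)\,w(s)\,ds\Big\|_\infty\le Cc\,(n^2\sqrt\Lambda+\Lambda)\le Cc\Lambda,$$

by (A.1) and (A.3). Therefore

$$\frac{d\beta}{d\mu}(x)\ge\int\Theta\,d\zeta-Cc\Lambda.\tag{B.6}$$

As $\zeta$ is signed, we need to know that $\Theta$ is not concentrated on a small set. Fix $z\in\Omega$, and put $R=n+1+V(z)$. We claim that

$$u_r(z)\le e\int u_{2Rr}\,d\mu+\min(1,8nRr),\qquad r>0.\tag{B.7}$$

This is trivial if $8nRr\ge1$. Otherwise, for $y\in\Omega$, put

$$z'=\Big(1-\frac1R\Big)y+\frac zR,\qquad\sigma=r(R-1),\qquad r'=\frac{rR}{1-\sigma}\le2Rr.$$

Then $x+r(x-z)=(1-\sigma)(x+r'(x-z'))+\sigma y$. Log-concavity and $f(x)\le1$ give

$$g_r(x,z)\ge\min(1,g_{r'}(x,z'))\,e^{-\sigma V(y)}.$$

Hence $u_r(z)\le u_{2Rr}(z')+\sigma V(y)$. Now let $y$ have distribution $\mu$. By Lemma 2.1(iii), the distribution of $z'$ is at most $e^{(n+V(z))/(R-1)}\mu=e\mu$. Together with $\int V\,d\mu\le2n$, this proves (B.7).

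Put $\bar\Theta=\int\Theta\,d\mu\ge1/2$. Integrating (B.7) against $\kappa r^{-1-c}dr$ gives $\Theta(z)\le C(nR)^c\bar\Theta$. By Jensen's inequality, $\|(nR)^c\|_{L^2(\mu)}\le(Cn^2)^c\le C$. Thus $\|\Theta\|_{L^2(\mu)}\le C\bar\Theta$. By (B.3), (B.6) and the Cauchy–Schwarz inequality,

$$\frac{d\beta}{d\mu}(x)\ge(1-Cc\Lambda)\,\bar\Theta-Cc\Lambda\ge\frac14$$

when $a$ is small. So $\beta$ is a probability measure on $\Omega$. Both sides of (B.5) are analytic in $t$, and Lemma 3.1(i) shows that the random mean with parameter measure $c\beta$ has the same moments as $\mu$. Since both distributions have bounded support, they are equal.

**Step 4. Unbounded support.** Let $\mu$ be any log-concave distribution with $c\Lambda(\mu)\le a$. Let $\mu_j$ be $\mu$ conditioned on the open ball $K_j$ of radius $j$ about the origin. For large $j$, $\mu_j$ is log-concave and

$$\Lambda(\mu_j)\le\frac{\Lambda(\mu)}{\mu(K_j)}\le2\Lambda(\mu).$$

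By Steps 1–3 and affine invariance, $\mu_j$ is the distribution of a random mean with some parameter measure $c\beta_j$. By Lemma 3.1(iii), the $\beta_j$ have bounded second moments. A subsequence therefore converges weakly to a probability measure $\beta$ with finite second moments. Eq. (5) passes to the limit, and its uniqueness shows that $\mu$ is the distribution of the random mean with parameter measure $c\beta$. □
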